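\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,natbib,times}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\W}{\mathcal W}
\newcommand{\cP}{\mathcal P}
\newcommand{\cB}{\mathcal B}
\newcommand{\cK}{\mathcal K}
\newcommand{\bk}{\mathbf k}
\newcommand{\ind}{\mathbb I}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\dist}{\mathsf d}
\newcommand{\Reg}{\mathrm{Regret}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\tO}{\tilde O}

\title{Online Multiclass Logistic Regression with\\ Logarithmic Norm Dependence in Almost Linear Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

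\begin{document}
\maketitle

\begin{abstract}
Consider online logistic regression with $d$ features, $K$ classes, $T$ rounds and comparators of norm at most $B$. Exponential weights has regret $O(dK\log(BT))$, but its fastest published implementation takes time $\tO(B^3T^5)$, already for two classes. The FOLKLORE algorithm of \citet{akz} takes time quadratic in $d$ per round, but its regret is linear in $B$. We give a randomized algorithm that, for any fixed $\epsilon>0$, has regret $O(dK\log(BKT))$ and total running time $\tO((KT)^\epsilon\,T(d^2K^3+K^4))+\poly(d,K,\log(BT))$. The factor $(KT)^\epsilon$ can be removed at the price of one more logarithm in the regret. A deterministic variant takes time $\tO(d^2K^3+K^4)$ in every round and has regret $O(d^2K^2\log^3(BKT))$. All our regret bounds hold with $dK$ replaced by the algebraic dimension of the comparator class, and we answer the question of \citet{akz} about that dimension. We also give applications to bandit multiclass prediction and batch learning.
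\end{abstract}

\section{Introduction}

In online multiclass logistic regression, a learner repeatedly sees a feature vector in $\R^d$, assigns probabilities to $K$ classes, and pays the log-loss of the true class. After $T$ rounds it is compared with the best linear predictor of norm at most $B$. The dependence of the regret on $B$ matters because confident predictors have large norm: on data separable with a small margin, $B$ must be at least of the order of the inverse margin. In this introduction features have length at most one, $B\ge1$, and $D\le dK$ is the dimension of the span of the comparator class.

For fixed $K$, Online Gradient Descent \citep{zinkevich} has regret $O(B\sqrt T)$ and Online Newton Step \citep{ons} has regret $de^{O(B)}\log T$. Responding to a question of \citet{ms}, \citet{hkl} showed that no proper algorithm achieves $\poly(B)\log T$. Improper algorithms do much better. Exponential weights has regret $O(D\log(BT))$ \citep{kn,foster}, which is essentially the minimax rate; see \citet{foster} and \citet{shamir} for lower bounds and the regimes in which they hold. Its drawback is that a posterior depending on the whole history must be integrated to high accuracy in every round.

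Later work has gone in two directions. The first replaces the losses by quadratic lower bounds. This gave AIOLI for two classes \citep{aioli}, and GAF \citep{gaf} and FOLKLORE \citep{akz} for $K$ classes. FOLKLORE has regret $O(dK(B+\log K)\log T)$ and takes time $\tO(d^2K^3+K^2B)$ per round. The factor $B$ arises because a quadratic that stays below the loss over a range of length $B$ can have curvature only of order $1/B$. The second direction keeps exponential weights and improves the sampler. Here the best result we know is that of \citet{dcz}, who reduce the total time for two classes and fixed $d$ from $O(B^{18}T^{37})$ to $\tO(B^3T^5)$. To our knowledge, no algorithm with running time close to linear in $T$ and polynomial in $d$ was known to have regret polylogarithmic in both $B$ and $T$, even for $K=2$.

\begin{table}[t]
\centering\small
\begin{tabular}{|l|c|c|}
\hline
Algorithm & Regret & Total running time\\ \hline
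\citet{foster} & $D\log(BT)$ & $\poly(d,K,B,T)$\\
\citet{dcz} [$K=2$] & $d\log(BT)$ & $B^3T^5$ for fixed $d$\\
AIOLI [$K=2$] & $dB\log(BT)$ & $T(d^2+\poly(B))$\\
GAF & $dK(B+\log K)\log T$ & $T(d^2K^3+K^2T^3)$\\
FOLKLORE & $dK(B+\log K)\log T$ & $T(d^2K^3+K^2B)$\\ \hline
Corollary~\ref{cor:opt} & $D\Lambda/\epsilon$ & $(KT)^\epsilon T(d^2K^3+K^4)+\poly(d,K)$\\
Theorems~\ref{thm:regret} and \ref{thm:time}, $b=2$ & $D\Lambda\log(KT)$ & $T(d^2K^3+K^4)+\poly(d,K)$\\
Theorem~\ref{thm:det} (deterministic) & $D\Lambda\min\{B+\log K,\,D\Lambda^2\}$ & $T(d^2K^3+K^4)$\\ \hline
\end{tabular}
\caption{Regret up to constants and running time up to polylogarithmic factors, with $\Lambda\asymp\log(BKT)$.}
\label{tab}
\end{table}

We give such an algorithm, called GHOST. It attains regret $O(D\log(BKT))$ in time almost linear in $T$ and polylogarithmic in $B$. If one more factor $\log(KT)$ is allowed in the regret, its amortized cost per round over long horizons is $\tO(d^2K^3+K^4)$. For $K\le d^2$ this is at most the cost of FOLKLORE, up to logarithms. The total time also contains an additive polynomial in $d$, $K$ and $\log(BT)$. That polynomial has high degree and our constants are large, so we do not claim that GHOST is practical as it stands. Our deterministic variant has no additive term. Its regret bound is never worse than that of FOLKLORE, up to constants, when the latter is nontrivial, and it grows only polylogarithmically in $B$. It also depends on $D$ in place of $dK$, as asked for by \citet{akz}. Table~\ref{tab} collects the bounds.

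The algorithm compares the true label with a few \emph{ghost} labels drawn from its own forecast. When the labels involved are close in a data-dependent norm, a quadratic bound with constant curvature suffices. Otherwise we call the round \emph{wide}. A wide round is scaled down until the quadratic bound applies, and the remainder is passed to exponential weights. Wide rounds increase a log-determinant, so their number is only polylogarithmic in $B$ and $T$ when the number of ghosts is. The posterior therefore has a short description and seldom changes. The forecast is chosen so that a joint potential for the two parts barely grows, whatever the label.

Several ingredients come from earlier work. Choosing forecasts to keep a supermartingale small is \emph{defensive forecasting} \citep{vts,vovk07}, and \citet{vovk05} derives regret bounds in this way by including a function of the forecast among the features. The problem solved in each round is an expected variational inequality \citep{nor,evi}; \citet{fp} use these for defensive forecasting in high dimension. Our quadratic potential is the one used for self-normalized martingales \citep{aps}, and our localization argument is familiar from the batch analysis of \citet{bach}. Scaling an update by its leverage resembles the shallow-cut ellipsoid method \citep{gls} and the normalized updates of \citet{he} and \citet{cai}. The ghost comparison is a truncated form of the leave-one-out contrastive bound of \citet{poole}, and we use a metric median as in \citet{hs}. Our contribution is the splitting of the regret described above and the analysis of its two parts.

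\section{Problem setting and notation}

Let $K,T\ge2$, let $\Delta_K$ be the probability simplex, and let $\sigma:\R^K\to\Delta_K$ be the softmax map. For $y\in\Delta_K$ put $\ell(z,y)=-\sum_jy_j\log\sigma(z)_j$. We identify a class $j\in[K]$ with the basis vector $e_j$. For $M\succeq0$ write $\|x\|_M^2=x^\top Mx$. Unmarked norms are Euclidean.

\paragraph{Online multiclass logistic regression.}
In round $t$ the adversary reveals $x_t\in\R^d$ with $\|x_t\|\le R$, the learner outputs $z_t\in\R^K$, and the adversary reveals $y_t$. The adversary may use everything that has happened so far, including $z_t$. Labels are classes unless stated otherwise. The comparator class $\W$ is a set of $K\times d$ matrices whose rows have norm at most $B$, and
\[
\Reg(W)=\sum_{t=1}^T\big[\ell(z_t,y_t)-\ell(Wx_t,y_t)\big].
\]
The learner knows $B$, $R$ and $T$. Our bounds also hold for games of any fixed length less than $T$.

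Let $E_1,\dots,E_D$, with $D\ge1$, be a given Frobenius-orthonormal basis of the span of $\W$. Put $X_t=\sqrt KB\,[E_1x_t,\dots,E_Dx_t]\in\R^{K\times D}$. Every $W\in\W$ corresponds to a vector $w\in\R^D$ with $\|w\|\le1$ and $Wx_t=X_tw$ for all $t$. The rows of $X_t$ have norm at most $\sqrt KBR$. For a confidence parameter $\delta\in(0,1]$, set
\[
n=D+1,\quad L=4\log(KT),\quad A=\sqrt KBR+L,\quad
\Lambda=\log\frac{64A^2KT}{\delta},\quad \rho^2=2^{17}n\Lambda .
\]
Then $\Lambda\ge8$ and $\Lambda=\Theta(\log(KT(1+BR)/\delta))$. Let
\[
\cB=\{u\in\R^n:\|u\|\le2\},\qquad
\cP_\mu=\{p\in\Delta_K:\min_jp_j\ge\mu\},\qquad \cP=\cP_{(KT)^{-3}} .
\]
Running time counts real arithmetic operations, evaluations of $\exp$ and $\log$, and uniform random draws. The notation $\tO$ hides factors polynomial in $\Lambda$ and $\log d$.

\section{Main result}

GHOST has one tuning parameter $b\in[2,KT]$, which determines
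\[
\eta=\frac{\log b}{L}\le\frac14,\qquad m=3+\Big\lceil\frac{2b^2}{\eta}\Big\rceil,\qquad \zeta=\frac1{7000\,m\rho^2}.
\]
Its state consists of a vector $\theta\in\R^n$, a matrix $V\succeq I$, a counter $M$, and a concave function $F$ on $\cB$. Let $\pi$ be the distribution on $\cB$ with density proportional to $e^{\eta F}$. We describe one round and omit the index $t$.

\paragraph{The surrogate.}
For a forecast $p\in\cP$ and a class $j$, let $a_j=(X^\top e_j,-\log p_j)\in\R^n$, so that $\|a_j\|\le A$. Consider a tuple $\bk=(k_0,\dots,k_m)\in[K]^{m+1}$, in which $k_0$ stands for the label and $k_1,\dots,k_m$ are the ghosts. We write $\E_p$ and $\Pr_p$ when all entries are drawn independently from $p$. We write $\E_{p,y}$ and $\Pr_{p,y}$ when $k_0=y$ and only the ghosts are drawn. Define
\begin{equation}\label{eq:g}
g(u)=\min\Big\{L,\ \ip{u,a_{k_0}}-\log\Big(\frac1m\sum_{i=1}^me^{\ip{u,a_{k_i}}}\Big)\Big\}.
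\end{equation}
This function is concave and $2A$-Lipschitz, and $g(0)=0$. It bounds the regret of the round in the following sense.

\begin{lemma}\label{lem:ghost}
Let $\nu$ be a distribution on $\cP$ with mean $\hat p$. For $y\in[K]$ and $w\in\R^D$ let $r(w)=\log(\sigma(Xw)_y/\hat p_y)$. Then $\E_{p\sim\nu}\E_{p,y}\,e^{r(w)-g(w,1)}\le1+1/T$.
\end{lemma}

\paragraph{Splitting the surrogate.}
Put $v=V^{-1}\theta$, $Q=V^{-1}+vv^\top$ and $\dist(j,k)=\|a_j-a_k\|_Q$. Among the closed $\dist$-balls that are centered at a class and have $p$-mass at least $1/2$, take one of smallest radius and call its center $j^*$. With $1/0=\infty$, define
\[
\kappa_j=\min\Big\{1,\frac1{2\rho\,\dist(j,j^*)}\Big\},\qquad
c=\min_{0\le i\le m}\kappa_{k_i},\qquad \iota=\ind\{c<1\}.
\]
The tuple is \emph{wide} if $\iota=1$. The scale $c$ is a symmetric function of the tuple, and the triangle inequality gives
\begin{equation}\label{eq:diam}
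c\,\dist(k_i,k_{i'})\le1/\rho\qquad\text{for all }0\le i,i'\le m.
\end{equation}
Concavity gives $g(cu)\ge c\,g(u)$, that is,
\begin{equation}\label{eq:split}
g(u)\le g(cu)+(1-c)\,g(u).
\end{equation}

The first term of \eqref{eq:split} is summarized by
\[
\phi=\frac cm\sum_{i=1}^m(a_{k_0}-a_{k_i}),\qquad
H=\frac{c^2}{m(m-1)}\sum_{1\le i\ne i'\le m}(a_{k_i}-a_{k_{i'}})(a_{k_i}-a_{k_{i'}})^\top .
\]
Its effect on the potential will be bounded by
\[
\chi=\tfrac18\ip{v,\phi}+\tfrac18S-\tfrac3{16}U+2\zeta\iota,
\qquad\text{where}\quad S=\frac{c^2}m\sum_{i=1}^m\dist(k_0,k_i)^2,\quad U=\tr(QH).
\]
The second term of \eqref{eq:split} is added to $F$. This multiplies the weight $e^{\eta F(u)}$ by $1+\gamma(u)$, where
\[
\gamma(u)=e^{\eta(1-c)g(u)}-1\in[-1,b-1].
\]
Note that $\gamma=0$ unless the tuple is wide.

\paragraph{Choosing the forecast.}
The vector $(\E_{p,y}\chi)_{y\in[K]}$ can be computed exactly. For $\gamma$ we use a Monte Carlo estimate $\hat\gamma_y(p)$, computed from a stored pool of samples from $\pi$ as described in Appendix~\ref{app:impl}. It always satisfies $|\hat\gamma_y(p)|\le b^2+1$. We call it \emph{accurate} if, for every $y$,
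\begin{equation}\label{eq:acc}
\E_{u\sim\pi}\E_{p,y}[\gamma(u)]\ \le\ \hat\gamma_y(p)\ \le\
\E_{u\sim\pi}\E_{p,y}\big[\gamma(u)+\tfrac12\gamma(u)^2+\zeta\iota\big].
\end{equation}
The forecast comes from the following standard tool \citep{nor,evi}, which we prove in the form needed.

\begin{lemma}\label{lem:evi}
Let $0<\mu\le1/(2K)$ and $G\ge1$ satisfy $K\mu G\le2/T$. There is a deterministic procedure that queries at most $J=O(K\log(KGT))$ points $p\in\cP_\mu$, receives an answer $f(p)\in[-G,G]^K$ to each, and returns a distribution $\nu$ on its queries. It uses $K^4\,\mathrm{polylog}(KGT)$ further operations. If every answer satisfies $\ip{p,f(p)}\le0$, then $\E_{p\sim\nu}f_y(p)\le8/T$ for all $y\in[K]$.
\end{lemma}

\begin{algorithm}[ht]
\caption{GHOST}\label{alg}
Set $\theta_0=0$, $V_0=I$, $M_0=0$, $F_0=0$, and draw a pool from $\pi_0$. For $t=1,\dots,T$:
\begin{enumerate}\itemsep0pt
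\item Receive $x_t$. Compute $\nu_t$ by Lemma~\ref{lem:evi}, with $\mu=(KT)^{-3}$, $G=2b^2$ and
\[f_y(p)=\E_{p,y}[\chi]+\hat\gamma_y(p).\]
\item Play $z_t=\log\hat p_t$, where $\hat p_t$ is the mean of $\nu_t$. Receive $y_t$.
\item Draw $p\sim\nu_t$, set $k_0=y_t$, and draw $k_1,\dots,k_m$ independently from $p$. Let $g_t,c_t,\iota_t,\phi_t,H_t$ be the resulting quantities.
\item Set $\theta_t=\theta_{t-1}+\phi_t/8$, \ $V_t=V_{t-1}+H_t$, \ $M_t=M_{t-1}+\iota_t$, \ $F_t=F_{t-1}+(1-c_t)g_t$.
\item If $\iota_t=1$ and $t<T$, draw a new pool from $\pi_t$.
\end{enumerate}
\end{algorithm}

\begin{theorem}\label{thm:regret}
Let $b\in[2,KT]$. Against any adversary, with probability at least $1-\delta$, Algorithm~\ref{alg} satisfies
\[
\sup_{W\in\W}\Reg(W)=O\Big(D\Lambda\,\frac{\log(KT)}{\log b}\Big)
\qquad\text{and}\qquad M_T=O(b^2D^2\Lambda^3).
\]
\end{theorem}

The running time is bounded in the next theorem, proved in Appendix~\ref{app:impl}. Recall that $dDK^2\le d^2K^3$.

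\begin{theorem}\label{thm:time}
Steps 1--4 of Algorithm~\ref{alg} take time $\tO(b^6dDK^2+K^4)$ in every round. On the event of Theorem~\ref{thm:regret}, all pools together take time $O((bdK\Lambda)^C)$, where $C\ge3$ is an absolute constant.
\end{theorem}

\begin{corollary}\label{cor:opt}
For every $\epsilon\in(0,1]$ there is a choice of $b$ for which, with probability at least $1-\delta$, the regret is $O(D\Lambda/\epsilon)$ and the total time is $\tO\big((KT)^\epsilon\,T(dDK^2+K^4)\big)+O((dK\Lambda)^{2C})$.
\end{corollary}
\begin{proof}
Take $b=\max\{2,(KT)^{\epsilon/(2C)}\}$ and use $(bdK\Lambda)^C\le b^{2C}+(dK\Lambda)^{2C}$.
\end{proof}

Dropping $F$ and replacing the random updates by their expectations leads to a deterministic algorithm, which we analyze in Appendix~\ref{app:det}.

\begin{theorem}\label{thm:det}
Take $\delta=1$ in the definition of $\Lambda$. There is a deterministic algorithm that takes time $O(dDK^2)+\tO(K^4)$ in every round and, for all labels $y_t\in\Delta_K$, satisfies
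\[
\sup_{W\in\W}\Reg(W)=O\Big(D\Lambda\cdot\min\big\{BR+\log K,\ D\Lambda\log(KT)\big\}\Big).
\]
\end{theorem}

If $K(1+BR)\le T$, then $\Lambda=O(\log T)$ here, and the first term of the minimum gives the bound of FOLKLORE with $D$ in place of $dK$. If $K(1+BR)>T$, the bound of FOLKLORE is $\Omega(T\log K)$, which uniform prediction already achieves.

\begin{remark}\label{rem:soft}
The loss of Algorithm~\ref{alg} in a round is at most $L$. With $\delta=1/T$, the regret bound of Theorem~\ref{thm:regret} therefore also holds in expectation. Given a soft label $y_t\in\Delta_K$, one can feed the algorithm a class drawn from $y_t$. Since $\ell$ is linear in the label, the same bound then holds for $\E\,\Reg(W)$ for each fixed $W$.
\end{remark}

\subsection{Analysis}

We use one potential for each term of \eqref{eq:split}:
\[
\Phi(\theta,V,M)=\tfrac12\|\theta\|_{V^{-1}}^2-\tfrac12\log\det V+\zeta M,
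\qquad Z_t=\E_{u\sim\mathrm{Unif}(\cB)}\,e^{\eta F_t(u)}.
\]
Write $\Phi_t=\Phi(\theta_t,V_t,M_t)$. The next two lemmas show that neither potential would grow on average if the label were drawn from the forecast. All lemmas of this section are proved in Appendix~\ref{app:proofs}.

\begin{lemma}\label{lem:quad}
For every state, forecast $p\in\cP$ and tuple,
\[
\exp\big(\Phi(\theta+\phi/8,V+H,M+\iota)-\Phi(\theta,V,M)\big)\le1+\chi .
\]
Moreover, $\E_p[\chi+\zeta\iota]\le0$.
\end{lemma}

\begin{lemma}\label{lem:exp}
For every state, $p\in\cP$ and $u\in\R^n$, we have $\E_p[\gamma(u)+\frac12\gamma(u)^2]\le0$.
\end{lemma}

The third lemma is where the factor $B$ is avoided. We need a quadratic bound only on an ellipsoid around $u=0$, the point that represents the learner's own forecasts. Concavity handles all other points.

\begin{lemma}\label{lem:local}
If $\|\theta_T\|^2_{V_T^{-1}}\le6n\Lambda$, then $\sum_{t=1}^Tg_t(c_tu)\le\rho^2/32$ for all $u\in\cB$.
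\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:regret}]
Let $I_t$ indicate that all estimates made in rounds $1,\dots,t$ are accurate. Lemma~\ref{lem:est} in Appendix~\ref{app:impl} gives $\Pr(I_T=1)\ge1-\delta/3$. For an accurate estimate, \eqref{eq:acc} and Lemmas~\ref{lem:quad} and \ref{lem:exp} give
\[
\ip{p,f(p)}\le\E_p[\chi+\zeta\iota]+\E_{u\sim\pi}\E_p\big[\gamma(u)+\tfrac12\gamma(u)^2\big]\le0 .
\]
Also $|\chi|\le1$ by \eqref{eq:diam}, so $\|f(p)\|_\infty\le b^2+2\le G$, and $K\mu G\le2/T$ because $b\le KT$. Hence Lemma~\ref{lem:evi} applies in round $t$ whenever $I_t=1$.

\emph{The potentials stay small.} Let $Y_t=(e^{\Phi_t}Z_t)^{1/2}$, so $Y_0=1$. Let $\chi_t$ and $\gamma_t$ be the values of $\chi$ and $\gamma$ for the draw in step 3. By Lemma~\ref{lem:quad} and the AM--GM inequality,
\[
\frac{Y_t}{Y_{t-1}}\le\sqrt{(1+\chi_t)\big(1+\E_{u\sim\pi_{t-1}}\gamma_t(u)\big)}
\le1+\tfrac12\big(\chi_t+\E_{u\sim\pi_{t-1}}\gamma_t(u)\big).
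\]
Condition on everything before step 3 of round $t$, which determines $I_t$ and $y_t$. If $I_t=1$, then by \eqref{eq:acc} the right side has conditional mean at most $1+\frac12\E_{p\sim\nu_t}f_{y_t}(p)\le1+4/T$. Thus $\E[I_TY_T]\le e^4$. By Markov's inequality, with probability at least $1-2\delta/3$,
\[
\Phi_T+\log Z_T\le8+2\log(3/\delta)\le3\Lambda .
\]
Since $H_t\preceq4A^2I$, we have $\log\det V_T\le n\log(1+4A^2T)\le n\Lambda$. Lemma~\ref{lem:vol} in Appendix~\ref{app:prelim} gives $\log Z_T\ge\eta\max_\cB F_T-n\Lambda$. Using $n\ge2$, we obtain
\begin{equation}\label{eq:three}
\tfrac12\|\theta_T\|_{V_T^{-1}}^2+\zeta M_T+\eta\max_\cB F_T\le3n\Lambda .
\end{equation}
All three terms are nonnegative, the last because $F_T(0)=0$. So each is at most $3n\Lambda$. In particular $M_T\le3n\Lambda/\zeta=O(mn^2\Lambda^2)=O(b^2D^2\Lambda^3)$.

\emph{The surrogates bound the regret.} Let $r_t(w)=\ell(z_t,y_t)-\ell(X_tw,y_t)$ and $\Gamma(w)=\sum_t[r_t(w)-g_t(w,1)]$. Applying Lemma~\ref{lem:ghost} conditionally in each round gives $\E e^{\Gamma(w)}\le e$ for every fixed $w$. By Fubini's theorem and Markov's inequality, with probability at least $1-\delta/3$ the average of $e^\Gamma$ over the unit ball is at most $3e/\delta$. Since $\Gamma$ is $4AT$-Lipschitz, Lemma~\ref{lem:vol} then gives $\Gamma\le2n\Lambda$ on the whole unit ball.

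\emph{Conclusion.} Suppose both events hold. For $\|w\|\le1$ the point $u=(w,1)$ lies in $\cB$. By \eqref{eq:split}, \eqref{eq:three} and Lemma~\ref{lem:local},
\[
\sum_tr_t(w)\le2n\Lambda+\sum_tg_t(c_tu)+F_T(u)
\le2n\Lambda+\frac{\rho^2}{32}+\frac{3n\Lambda}\eta
=O\Big(D\Lambda\frac{\log(KT)}{\log b}\Big).\qedhere
\]
\end{proof}

\section{Applications}

Take $b=2$ and $\delta=1/T$. Let $\mathcal R=O(D\Lambda^2)$ be the bound on the expected regret from Remark~\ref{rem:soft}.

\subsection{Bandit Multiclass Learning}

Here the learner guesses a class $\hat y_t$ and is told only whether the guess is right. We use the reduction of \citet{akz}. With probability $\alpha$, guess uniformly, and perform steps 3--5 if the guess is right. Otherwise draw the guess from $\hat p_t$ and do not update.

\begin{corollary}
With $\alpha=\min\{1,\sqrt{K\mathcal R/T}\}$, every fixed sequence of examples and every $W\in\W$ satisfy
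\[
\E\sum_{t=1}^T\ind\{\hat y_t\ne y_t\}\le\sum_{t=1}^T\ell(Wx_t,y_t)+O\big(\Lambda\sqrt{DKT}\big).
\]
\end{corollary}
\begin{proof}
The claim is trivial if $\alpha=1$. Otherwise, since $1-q\le-\log q$, the left side is at most $\alpha T+\E\sum_t\ell(z_t,y_t)$. Each round is an update round with probability $\alpha/K$, independently of the past and of $z_t$. So the expected regret over all rounds is $K/\alpha$ times the expected regret over the update rounds. Conditioning on the set of update rounds shows that the latter is at most $\mathcal R$. The total excess is at most $\alpha T+K\mathcal R/\alpha=2\sqrt{KT\mathcal R}$.
\end{proof}

This replaces the factor $\sqrt{BR+\log K}$ in the bound of \citet{akz} by $\sqrt\Lambda$.

\subsection{Online-to-Batch Conversion}

Given $T$ i.i.d.\ examples, stop the algorithm just before a uniformly random round and answer each test point by steps 1 and 2. The state before round $t$ is independent of $(x_t,y_t)$, so the expected excess risk over any $W\in\W$ is at most $\mathcal R/T=O(D\Lambda^2/T)$. Training makes one pass over the data, and each prediction takes time $\tO(dDK^2+K^4)$.

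\section{Conclusion and Future work}

Regret logarithmic in the comparator norm is compatible with running time almost linear in the horizon. Two questions remain. First, we do not know whether regret $O(D\Lambda)$ is possible with only polylogarithmic overhead in $T$; we lose either $\log(KT)$ in the regret or $(KT)^\epsilon$ in the time. Second, we do not know whether regret $D\,\poly(\Lambda)$ is possible with time quadratic in $D$ in every round. Theorem~\ref{thm:det} achieves this running time with a second factor of $D$ in the regret, much as the ellipsoid method loses a factor of the dimension against the center of gravity method.

\appendix

\section{Preliminaries}\label{app:prelim}

We use two published algorithms.

\begin{fact}[Cutting planes; \citealp{vaidya}]\label{fact:cut}
There is a deterministic algorithm that, given a separation oracle for a convex set in $[-1,1]^q$ containing a ball of radius $r\le1/2$, queries a point of the set within $O(q\log(q/r))$ calls. It uses $O(q^3)$ operations per call. The same method minimizes a convex function with values in $[-G,G]$ over a $q$-dimensional simplex to accuracy $\varepsilon\le G/2$, using $O(q\log(qG/\varepsilon))$ such iterations with a value and subgradient oracle.
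\end{fact}

\begin{fact}[Log-concave rounding and sampling; \citealp{lv06,lv07}]\label{fact:sample}
Let $\psi$ be a concave $G$-Lipschitz function on $\cB$, given by an evaluation oracle. A point whose law is within total variation distance $\varepsilon$ of the density proportional to $e^\psi$ can be drawn with $\poly(n,\log(2+G),\log(1/\varepsilon))$ evaluations and operations.
\end{fact}

We also need a standard volume estimate.

\begin{lemma}\label{lem:vol}
If $\psi$ is $4AT$-Lipschitz on a Euclidean ball of radius at most $2$ and dimension at most $n$, then $\max\psi\le\log\E e^\psi+n\Lambda$, where the expectation is uniform over the ball.
\end{lemma}
\begin{proof}
Contract the ball towards a maximizer by the factor $1/(16AT)$. The image has relative volume at least $(16AT)^{-n}$, and $\psi\ge\max\psi-1$ on it. Finally, $1+n\log(16AT)\le n\Lambda$.
\end{proof}

\section{Omitted proofs}\label{app:proofs}

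Only Lemma~\ref{lem:exp} uses the particular value of $m$. The other proofs in this section hold for every $m\ge2$, with $\zeta=1/(7000m\rho^2)$.

\begin{proof}[Proof of Lemma~\ref{lem:ghost}]
Write $\sigma=\sigma(Xw)$ and $u=(w,1)$. Then $e^{\ip{u,a_j}}$ is proportional to $\sigma_j/p_j$, so
\[
e^{-g(u)}\le e^{-L}+\frac{p_y}{\sigma_y}\cdot\frac1m\sum_{i=1}^m\frac{\sigma_{k_i}}{p_{k_i}} .
\]
Each ratio $\sigma_{k_i}/p_{k_i}$ has mean one given $p$. Hence $\E e^{-g(u)}\le e^{-L}+\hat p_y/\sigma_y$. Multiply by $e^{r(w)}=\sigma_y/\hat p_y\le(KT)^3$ and use $e^{-L}=(KT)^{-4}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:evi}]
Use the first $K-1$ coordinates on the affine hull of $\Delta_K$. In these coordinates $\cP_\mu$ contains a ball of radius $1/(4K)$. Run Fact~\ref{fact:cut} with $r=1/(8KGT)$ for its full number $J$ of calls. Answer a query outside $\cP_\mu$ by a violated constraint. Answer a query $p\in\cP_\mu$ by the halfspace $\{q:\ip{f(p),q-p}\ge0\}$. If $f(p)$ is a constant vector, stop instead and return the point mass at $p$; under the hypothesis of the lemma, that constant is nonpositive.

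Let $p^1,p^2,\dots$ be the queries in $\cP_\mu$, and let $f^1,f^2,\dots$ be their answers. Assume $\ip{p^i,f^i}\le0$ for all $i$, and put
\[
\mathcal C=\{q\in\cP_\mu:\ip{f^i,q}\ge1/T\text{ for all }i\}.
\]
No query lies in $\mathcal C$, and every answer was a valid separation from $\mathcal C$. So $\mathcal C$ contains no ball of radius $r$. In particular, some query lies in $\cP_\mu$.

Suppose some $q\in\cP_\mu$ had $\ip{f^i,q}\ge2/T$ for all $i$. Then $q+(\cP_\mu-q)/(2GT)$ would be a subset of $\mathcal C$ containing a ball of radius $r$. Hence $\max_{q\in\cP_\mu}\min_i\ip{f^i,q}\le2/T$. By the minimax theorem, some convex combination $\bar f$ of the $f^i$ has $\ip{\bar f,q}\le2/T$ on all of $\cP_\mu$. Taking $q=(1-K\mu)e_y+\mu\mathbf 1$ gives $\bar f_y\le2/T+2K\mu G\le6/T$.

It remains to minimize $\max_y\sum_i\nu_if^i_y$ over distributions $\nu$ to accuracy $1/T$. By Fact~\ref{fact:cut} this takes $O(J^4\log(JGT))$ operations.
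\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:quad}]
By \eqref{eq:diam} and convexity of the squared norm,
\begin{equation}\label{eq:small}
\ip{v,\phi}^2+\|\phi\|_{V^{-1}}^2=\|\phi\|_Q^2\le S\le\tfrac14,
\qquad \|v\|_H^2+\tr(V^{-1}H)=U\le\tfrac14 .
\end{equation}
In particular $H\preceq V/2$.

\emph{The increment.} We have
\[
\|\theta+\phi/8\|^2_{(V+H)^{-1}}=\max_u\big[2\ip{\theta+\phi/8,u}-\|u\|_V^2-\|u\|_H^2\big].
\]
Substitute $u=v+\xi$. Then $2\ip{\theta,u}-\|u\|_V^2=\|\theta\|_{V^{-1}}^2-\|\xi\|_V^2$, and
$\|u\|_H^2\ge\frac12\|v\|_H^2-\|\xi\|_H^2\ge\frac12\|v\|_H^2-\frac12\|\xi\|_V^2$. Maximizing over $\xi$ gives
\[
\|\theta+\phi/8\|^2_{(V+H)^{-1}}-\|\theta\|^2_{V^{-1}}
\le\tfrac14\ip{v,\phi}+\tfrac1{32}\|\phi\|_{V^{-1}}^2-\tfrac12\|v\|_H^2 .
\]
Since $\log(1+s)\ge s/2$ on $[0,1]$, we also have $\log\det(V+H)-\log\det V\ge\frac12\tr(V^{-1}H)$. So the increment of $\Phi$ is at most
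\[
\omega=\tfrac18\ip{v,\phi}+\tfrac1{64}S-\tfrac14U+\zeta\iota .
\]
By \eqref{eq:small}, $|\omega|\le1$ and
\[
\omega^2\le4\Big(\frac S{64}+\frac{S^2}{4096}+\frac{U^2}{16}+\zeta^2\iota\Big)\le\frac5{64}S+\frac1{16}U+\zeta\iota .
\]
Therefore $e^\omega\le1+\omega+\omega^2\le1+\chi$.

\emph{The expectation.} Under $\E_p$ the tuple is exchangeable and $c$ is symmetric. Hence $\E_p\phi=0$ and $\E_pS=\E_pU=\E_p[c^2\dist(k_0,k_1)^2]$. It follows that
$\E_p[\chi+\zeta\iota]=-\frac1{16}\E_pU+3\zeta\,\E_p\iota$. Since $3\cdot16\cdot144<7000$, it suffices to prove
\begin{equation}\label{eq:wide}
\E_pU\ge\frac{\E_p\iota}{144\,m\rho^2}.
\end{equation}

First, every class $k$ satisfies
\begin{equation}\label{eq:median}
p\big\{j:\dist(j,k)\ge\tfrac12\dist(k,j^*)\big\}\ge\tfrac12 .
\end{equation}
Otherwise some closed ball around $k$ of radius $s<\frac12\dist(k,j^*)$ has mass greater than $1/2$. By the choice of $j^*$, the closed ball of radius $s$ around $j^*$ has mass at least $1/2$. These two balls are disjoint, a contradiction.

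Let $k$ be a ghost farthest from $j^*$. Consider the event that $\kappa_k<1$ and $\dist(k_0,k)\ge\frac12\dist(k,j^*)$. We have
\[
\E_p\iota\le\Pr\nolimits_p(\kappa_{k_0}<1)+\Pr\nolimits_p(\kappa_k<1)\le2\Pr\nolimits_p(\kappa_k<1).
\]
Since $k_0$ is independent of the ghosts, \eqref{eq:median} shows that the event has probability at least $\E_p\iota/4$. On the event, the triangle inequality gives $\max_i\dist(k_i,j^*)\le3\dist(k_0,k)$, and $c=1/(2\rho\max_i\dist(k_i,j^*))$. Hence $c\cdot\mathrm{diam}(\bk)\ge1/(6\rho)$, where the diameter is measured in $\dist$.

Finally, if $\bar a$ is the mean of $a_{k_0},\dots,a_{k_m}$, then
\[
\sum_{0\le i\ne i'\le m}\dist(k_i,k_{i'})^2=2(m+1)\sum_{i=0}^m\|a_{k_i}-\bar a\|_Q^2\ge(m+1)\,\mathrm{diam}(\bk)^2 .
\]
Multiplying by $c^2$ and taking expectations gives
$m\,\E_pU\ge\E_p[c^2\mathrm{diam}(\bk)^2]\ge\frac{\E_p\iota}4\cdot\frac1{36\rho^2}$. This is \eqref{eq:wide}.
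\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:exp}]
The claim is equivalent to $\E_p(1+\gamma(u))^2\le1$. Put $\tau=2\eta\le1/2$, so that $e^{\tau L}=b^2$. On $(0,1)$ define $\varphi(s)=(ms/(1-s))^\tau$. Then
\[
\varphi''(s)=\varphi(s)\,\frac{\tau(\tau-1+2s)}{s^2(1-s)^2},
\]
so $\varphi$ is concave on $(0,1/4]$. On that interval it lies below its tangent at $1/(m+1)$, which is
\[
\lambda(s)=1+\tau\frac{(m+1)^2}m\Big(s-\frac1{m+1}\Big).
\]
For $s\ge1/4$, the choice of $m$ gives $\lambda(s)\ge1+\tau(m-3)/4\ge b^2$. Thus $\min\{b^2,\varphi\}\le\lambda$ on all of $(0,1)$.

Let $s_i=e^{\ip{u,a_{k_i}}}/\sum_{i'=0}^me^{\ip{u,a_{k_{i'}}}}$. By \eqref{eq:g}, $(1+\gamma(u))^2=\min\{b^2,\varphi(s_0)\}^{1-c}$. Exchangeability, the symmetry of $c$ and Jensen's inequality give
\[
\E_p(1+\gamma(u))^2=\E_p\,\frac1{m+1}\sum_{i=0}^m\min\{b^2,\varphi(s_i)\}^{1-c}
\le\E_p\Big(\frac1{m+1}\sum_{i=0}^m\lambda(s_i)\Big)^{1-c}=1 .
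\]
The last step uses $\sum_is_i=1$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:local}]
Write $\Psi(u)=\sum_tg_t(c_tu)$. First let $u\in\cB$ satisfy $\|u\|_{V_T}\le\rho$, and fix a round $t$. Let $\bar a$ be the mean of $a_{k_1},\dots,a_{k_m}$. Put $\xi_i=c_t\ip{u,a_{k_i}-\bar a}$ for $1\le i\le m$, and $s=\frac1m\sum_i\xi_i^2$.

The $\xi_i$ sum to zero. Since $V_{t-1}\preceq V_T$ and $V_{t-1}^{-1}\preceq Q$, the Cauchy--Schwarz inequality and \eqref{eq:diam} give $|\xi_i|\le1$. Using $e^\xi\ge1+\xi+\xi^2/3$ on $[-1,1]$,
\[
\log\Big(\frac1m\sum_ie^{\xi_i}\Big)\ge\log\Big(1+\frac s3\Big)\ge\frac s4 .
\]
Also $\|u\|_{H_t}^2=\frac{2m}{m-1}s\le4s$. Hence
\begin{equation}\label{eq:quadbound}
g_t(c_tu)\le\ip{\phi_t,u}-\tfrac1{16}\|u\|_{H_t}^2 .
\end{equation}
Summing over $t$ and using $\|u\|\le2$,
\[
\Psi(u)\le8\ip{\theta_T,u}-\tfrac1{16}\|u\|_{V_T}^2+\tfrac14
\le512\|\theta_T\|_{V_T^{-1}}^2+\tfrac14-\tfrac1{32}\|u\|_{V_T}^2
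\le\frac{\rho^2-\|u\|_{V_T}^2}{32}.
\]
The last step holds because $3072n\Lambda+\frac14\le4096n\Lambda=\rho^2/32$.

Now let $u\in\cB$ satisfy $\|u\|_{V_T}>\rho$, and put $\lambda=\rho/\|u\|_{V_T}<1$. The previous display gives $\Psi(\lambda u)\le0$. Since $\Psi$ is concave and $\Psi(0)=0$, we get $\Psi(u)\le\Psi(\lambda u)/\lambda\le0$.
\end{proof}

\section{Efficient Implementation of Algorithm~\ref{alg}}\label{app:impl}

\paragraph{The estimator.}
A pool consists of $N_0$ points drawn independently by Fact~\ref{fact:sample}, each within total variation distance $\delta/(12TN_0)$ of $\pi$. Put
\[
h=\gamma+\gamma^2/4,\qquad N=\big\lceil80b^2\zeta^{-1}\log(12TJK/\delta)\big\rceil,
\]
with $J$ as in Lemma~\ref{lem:evi}. To answer a query $p$, draw fresh points $u^1,\dots,u^N$ uniformly from the pool, with replacement. For each $y$ let $P_y=\Pr_{p,y}(\iota=1)$. If $P_y=0$, set $\hat\gamma_y(p)=0$. Otherwise draw $N$ independent tuples $\bk^1,\dots,\bk^N$ from $\Pr_{p,y}(\,\cdot\mid\iota=1)$ and set
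\[
\hat\gamma_y(p)=P_y\Big(\frac1N\sum_{i=1}^Nh(u^i;\bk^i)+\frac\zeta2\Big).
\]

\begin{lemma}\label{lem:est}
For a suitable $N_0=\poly(b,n,\Lambda)$, with probability at least $1-\delta/3$ all estimates made by Algorithm~\ref{alg} are accurate.
\end{lemma}
\begin{proof}
Both $\xi=h$ and $\xi=\gamma^2$ satisfy $|\xi|\le b^2$ and $\xi^2\le b^2\gamma^2$. By Bernstein's inequality, the mean $\bar\xi$ of $N'$ independent copies satisfies, with probability at least $1-2e^{-\lambda}$,
\begin{equation}\label{eq:bern}
|\bar\xi-\E\xi|\le\sqrt{\frac{2b^2\lambda\,\E\gamma^2}{N'}}+\frac{4b^2\lambda}{3N'}
\le\frac{\E\gamma^2}{16}+\frac{10b^2\lambda}{N'}.
\end{equation}

A pool is reused on adaptively chosen queries, so we need a uniform bound for it. The function $u\mapsto\gamma(u)$ is determined by $c\in[0,1]$ and $m+1$ vectors of norm at most $A$. For $u\in\cB$, both $h$ and $\gamma^2$ are $\poly(A,b)$-Lipschitz in these parameters. So there is a set of parameter values, of log-cardinality $O(mn\log(Ab/\zeta))$, that approximates every such pair $(h,\gamma^2)$ to within $\zeta/100$ uniformly on $\cB$. Take
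\[
N_0=\Theta\big(b^2\zeta^{-1}(mn\log(Ab/\zeta)+\log(T/\delta))\big)
\]
with a large enough constant. Apply \eqref{eq:bern} with a union bound over this set, and add the total variation error $\delta/(12T)$ of the pool. Conditionally on the past, with probability at least $1-\delta/(6T)$, a new pool satisfies
\begin{equation}\label{eq:pool}
|\E_{\rm pool}\,\xi-\E_\pi\xi|\le\tfrac1{16}\E_\pi\gamma^2+\tfrac18\zeta
\qquad\text{for }\xi\in\{h,\gamma^2\}\text{ and all parameter values}.
\end{equation}
At most $T$ pools are drawn, so all satisfy \eqref{eq:pool} with probability at least $1-\delta/6$. The distribution $\pi$ does not change while a pool is in use.

Now fix a query and a class $y$ with $P_y>0$. Let the expectations also run over a tuple drawn from $\Pr_{p,y}(\,\cdot\mid\iota=1)$. This averaging preserves \eqref{eq:pool}. Conditionally on the pool and the query, \eqref{eq:bern} shows that the sample mean $\bar h$ in the estimator satisfies
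$|\bar h-\E_{\rm pool}h|\le\frac1{16}\E_{\rm pool}\gamma^2+\frac18\zeta$,
except with probability $\delta/(6TJK)$. A union bound over rounds, queries and classes costs another $\delta/6$. On the remaining event,
\[
|\bar h-\E_\pi h|\le\Big(\frac1{16}+\frac{17}{256}\Big)\E_\pi\gamma^2+\Big(\frac14+\frac1{128}\Big)\zeta
\le\tfrac14\E_\pi\gamma^2+\tfrac12\zeta .
\]
Thus $\E_\pi\gamma\le\bar h+\zeta/2\le\E_\pi[\gamma+\gamma^2/2]+\zeta$. Multiplying by $P_y$ gives \eqref{eq:acc}, because $\gamma=0$ when $\iota=0$. If $P_y=0$, all three expressions in \eqref{eq:acc} vanish.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:time}]
\emph{Linear algebra.} We maintain $V^{-1}$. Let $\Xi=\operatorname{diag}(X,1)\in\R^{(K+1)\times n}$, so that $a_j=\Xi^\top(e_j,-\log p_j)$. At the start of a round we compute $X$, $v$, $\Xi v$ and $\Xi V^{-1}\Xi^\top$. Afterwards, for any $p$, each $\ip{v,a_j}$ and each $\dist(j,k)$ costs $O(1)$. The update has the form $H=\Xi^\top\Omega\,\Xi$, where $\Omega\succeq0$ has order $K+1$ and can be formed from the ghost counts in time $O(m+K^2)$. The Woodbury identity reads
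\[
(V+H)^{-1}=V^{-1}-V^{-1}\Xi^\top\big(I+\Omega\,\Xi V^{-1}\Xi^\top\big)^{-1}\Omega\,\Xi V^{-1}.
\]
Since $D\le dK$, the matrix computations take $O(dDK+n^2K+nK^2+K^3)=O(dDK^2+K^3)$ operations per round.

\emph{The exact part of a query.} Finding $j^*$ by sorting takes time $O(K^2\log K)$. Order the classes so that $\kappa_{(1)}\ge\dots\ge\kappa_{(K)}$, put $\kappa_{(K+1)}=0$, and let $\cK_l$ consist of the first $l$ classes. Let $\ind_l$ indicate that the whole tuple lies in $\cK_l$. For $s\in\{1,2\}$ we have $c^s=\sum_l(\kappa_{(l)}^s-\kappa_{(l+1)}^s)\ind_l$. For any function $q$ of two classes,
\begin{align*}
\E_{p,y}[\ind_l\,q(k_0,k_1)]&=\ind\{y\in\cK_l\}\,p(\cK_l)^{m-1}\sum_{k\in\cK_l}p_k\,q(y,k),\\
\E_{p,y}[\ind_l\,q(k_1,k_2)]&=\ind\{y\in\cK_l\}\,p(\cK_l)^{m-2}\sum_{j,k\in\cK_l}p_jp_k\,q(j,k).
\end{align*}
Moreover $P_y=1-\ind\{y\in\cK\}\,p(\cK)^m$, where $\cK=\{j:\kappa_j=1\}$. With prefix sums, these formulas give $\E_{p,y}\chi$ for all $y$ in time $O(K^2)$.

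\emph{The sampled part of a query.} We store each pool point $u=(w,u_n)$ as the matrix $\sqrt KB\sum_iw_iE_i$ together with $u_n$. All the numbers $\ip{u,a_j}$ then cost $O(dK)$ per point. If $y\notin\cK$, every tuple is wide. If $y\in\cK$, we sample a wide tuple by first drawing the position of the first ghost outside $\cK$, which has a truncated geometric law. In both cases a tuple costs $\tO(m)$. Since $m=\tO(b^2)$ and $N=\tO(b^4D)$, a query costs $\tO(N(dK+mK))=\tO(b^6dDK)$. There are $\tO(K)$ queries in a round, and Lemma~\ref{lem:evi} uses $\tO(K^4)$ further operations. This proves the first claim.

\emph{The pools.} At most $M_T+1$ pools are drawn. The function $\eta F_t$ is concave and $2AT$-Lipschitz. It has at most $M_T$ nonzero terms, so it can be evaluated in time $O((M_T+1)mn)$. On the event of Theorem~\ref{thm:regret}, $M_T=O(b^2D^2\Lambda^3)$. Fact~\ref{fact:sample} and $N_0=\poly(b,n,\Lambda)$ now give the second claim.
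\end{proof}

\section{The deterministic algorithm}\label{app:det}

\begin{proof}[Proof of Theorem~\ref{thm:det}]
We give one algorithm for each term of the minimum and mix their predictions by exponential weights with learning rate one. For $y\in\Delta_K$ the map $p\mapsto\prod_jp_j^{y_j}$ is concave, so mixing adds at most $\log2$ to the smaller regret. Both algorithms start from $\theta_0=0$, $V_0=I$, $M_0=0$ and predict the mean of $\nu_t$. Both rely on the joint convexity of $\Phi$. It holds because $-\log\det V$ is convex and $\|\theta\|^2_{V^{-1}}=\max_u[2\ip{\theta,u}-u^\top Vu]$ is a maximum of linear functions of $(\theta,V)$.

\emph{Regret $O(D^2\Lambda^2L)$.} Take $m=2$, and compute $\nu_t$ by Lemma~\ref{lem:evi} with $f_y(p)=\E_{p,y}\chi$, $\mu=(KT)^{-3}$ and $G=1$. Lemma~\ref{lem:quad} gives $\ip{p,f(p)}\le0$. Let $\E_t$ average over $p\sim\nu_t$, $k_0\sim y_t$ and ghosts drawn from $p$. Update
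\[
(\theta_t,V_t,M_t)=(\theta_{t-1},V_{t-1},M_{t-1})+\E_t(\phi/8,H,\iota).
\]
By convexity and Lemma~\ref{lem:quad}, $\Phi_t-\Phi_{t-1}\le\E_t\chi\le8/T$. Hence
\[
\tfrac12\|\theta_T\|^2_{V_T^{-1}}+\zeta M_T\le8+\tfrac12n\Lambda\le n\Lambda .
\]
When $\|u\|_{V_T}\le\rho$, inequality \eqref{eq:quadbound} holds for every forecast and tuple of round $t$, so it can be averaged. The proof of Lemma~\ref{lem:local} therefore gives $\sum_t\E_tg(cu)\le\rho^2/32$ on $\cB$. By Lemma~\ref{lem:ghost} and Jensen's inequality, the regret of round $t$ against $w$ is at most $\E_tg(w,1)+1/T$. Now \eqref{eq:split} and $(1-c)g\le L\iota$ give
\[
\Reg(W)\le1+\rho^2/32+LM_T=O(D^2\Lambda^2L).
\]
The running time is bounded as in Appendix~\ref{app:impl}, without the sampled part and the pools. The averaged update is found by enumerating the $K^3$ tuples for each of the $\tO(K)$ forecasts in the support of $\nu_t$. Each tuple affects $O(1)$ entries of $\Omega$, so this takes time $\tO(K^4)$.

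\emph{Regret $O(D\Lambda(BR+\log K))$.} This algorithm uses neither ghosts nor scaling. Put $\mu=(KT(1+BR))^{-10}$ and $A'=\sqrt KBR+\log(1/\mu)$. For $p\in\cP_\mu$ define
\[
\psi_j=a_j-\sum_kp_ka_k,\qquad \Sigma=\sum_jp_j\psi_j\psi_j^\top,\qquad V_+=V+\Sigma,
\]
\[
f_y(p)=\ip{\theta,V_+^{-1}\psi_y}+\tfrac12\|\psi_y\|^2_{V_+^{-1}}-\tfrac12\tr(V_+^{-1}\Sigma).
\]
Then $\ip{p,f(p)}=0$. Since $V_+^{-1}\preceq V^{-1}$ and $\log\det V_+-\log\det V\ge\tr(V_+^{-1}\Sigma)$, we have
\[
\Phi(\theta+\psi_y,V_+,0)-\Phi(\theta,V,0)\le f_y(p).
\]
Compute $\nu_t$ by Lemma~\ref{lem:evi}, and add to $(\theta,V)$ the average of $(\psi_y,\Sigma)$ over $p\sim\nu_t$ and $y\sim y_t$. As $\|\psi_j\|\le2A'$ and $\|\theta\|\le2A'T$, we may take $G=6A'^2T$. The condition $K\mu G\le2/T$ holds because $A'\le11KT(1+BR)$ and $KT\ge4$. By convexity $\Phi_T\le8$, so
\[
\|\theta_T\|^2_{V_T^{-1}}\le16+n\log(1+4A'^2T)=O(n\Lambda).
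\]

Fix $W\in\W$, let $u=(w,1)$ be the corresponding point, and put $\beta=2+2BR+\log K$. We use a quadratic bound of the kind introduced by \citet{aioli} and \citet{akz}. For a forecast $p$ in round $t$, let $\xi_j=\log(\sigma(Wx_t)_j/p_j)$ and $\bar\xi=\sum_jp_j\xi_j$. Then $\xi_j\ge2-\beta$ and $\xi_j-\bar\xi=\ip{u,\psi_j}$. For $\xi\ge2-\beta$ we have $e^\xi-1-\xi\ge\xi^2/\beta$. This is clear for $\xi\ge0$, and for $\xi=-s<0$ it follows from $e^{-s}\ge(2-s)/(2+s)$. Since $\sum_jp_je^{\xi_j}=1$,
\[
-\bar\xi=\sum_jp_j(e^{\xi_j}-1-\xi_j)\ge\frac1\beta\sum_jp_j\xi_j^2\ge\frac{\|u\|_\Sigma^2}\beta,
\qquad\text{and so}\qquad \xi_y\le\ip{u,\psi_y}-\frac{\|u\|_\Sigma^2}\beta .
\]
By convexity of $-\log$, the regret of round $t$ is at most the average of $\xi_y$ over $p\sim\nu_t$ and $y\sim y_t$. Summing over $t$ and using $\|u\|^2\le2\le\beta$,
\[
\Reg(W)\le\ip{\theta_T,u}-\frac{\|u\|_{V_T}^2}\beta+1
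\le\frac\beta4\|\theta_T\|_{V_T^{-1}}^2+1=O\big(D\Lambda(BR+\log K)\big).
\]
Given $\Xi v$ and $\Xi V^{-1}\Xi^\top$, the Woodbury identity evaluates $f(p)$ in time $O(K^3)$. A round therefore again takes time $O(dDK^2)+\tO(K^4)$.
\end{proof}

\end{document}
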